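# Limits of Efficient Scenario Generation for Two-Stage Stochastic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problem-driven scenario generation seeks a small scenario set whose optimal decision is nearly optimal under the true distribution. Under right-hand-side uncertainty, one scenario always suffices. We show that for integer first stages this saving is, in the worst case, unavailable to any generator that is cheap to evaluate, even with unlimited training and an exact downstream solver.

(i) With $s$ binary variables, an expected optimality gap of $\varepsilon$ requires $s^{1-\delta}/\varepsilon^2$ scenarios for any fixed $\delta>0$, so Monte Carlo sampling is essentially optimal. (ii) For every Lipschitz recourse function of fixed dimension, replicated over a few sites, efficient problem-driven generation has the same worst-case rate as uniform approximation of the expected recourse. (iii) Cardinality-constrained CVaR portfolio selection requires $\varepsilon^{-2+\delta}$ finite-precision scenarios, on instances where $\varepsilon^{-\delta}$ well-chosen scenarios recover the optimum.

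These bounds hold against all polynomial-size generators unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. If the generator's size budget is fixed in advance, (i) and (ii) hold unconditionally, with only logarithmic losses.

## 1 Introduction

A two-stage stochastic program (2SP) selects a decision $y$ before an uncertain vector $\omega\in\Omega\subseteq\mathbb R^p$ is revealed, and then pays a recourse cost $Q(y,\omega)$:

$$\min_{y\in\mathcal Y}\ F_P(y):=h(y)+\mathbb E_{\omega\sim P}[Q(y,\omega)].\tag{2SP}$$

Here $\mathcal Y$ is a compact mixed-integer linear set and $h$ is linear. In computations, $P$ is replaced by a *scenario set* $\nu=\sum_{i=1}^K w_i\delta_{\zeta_i}$, a probability measure on at most $K$ points of $\Omega$. The model passed to the solver grows linearly with $K$. We write $\mathcal Y^*(\nu)$ for its set of optimal first-stage decisions.

In contextual applications the distribution $P_x$ depends on side information $x$, and a decision is judged by its gap

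$$\mathrm{Gap}_x(y):=F_{P_x}(y)-\min_{\mathcal Y}F_{P_x}.$$

Islip, Kwon, Bae and Kim [1] propose *contextual scenario generation*. A cheaply evaluated map from contexts to scenario sets is trained offline, and only the small program is solved online. Their framework includes mixed-integer programs and has a distributional and a problem-driven version. It raises two questions. How small can $K$ be? How much does the problem-driven version gain?

Existence results suggest that the gain is enormous. With $s$ binary variables and bounded recourse, sample average approximation (SAA) uses $O(s/\varepsilon^2)$ scenarios [2]. Under right-hand-side uncertainty, a single scenario reproduces an optimal decision [3]. That scenario is built from the optimal decision, however, so it says little about what a cheap map can produce.

**A Motivating Example:** A retailer stocks $k$ stores. Each store has a newsvendor cost, and integer constraints link the deliveries. Ignoring factors of $k$ and logarithms, sampling uses $\varepsilon^{-2}$ scenarios. Careful discretization of each store's demand uses $\varepsilon^{-1/2}$, and the best problem-driven scenario set has size one. A generator tailored to the retailer's constraints might be expected to fall between the last two figures. Theorem 4 shows that, in the worst case, it cannot improve the exponent $1/2$.

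NP-hardness alone gives no such bound, because the downstream solver is allowed to solve NP-hard problems. The obstruction is that the generator cannot tell which features of the distribution the solver will need. It must therefore transmit nearly all of them.

### Contributions

- We show that the SAA sample size is essentially optimal, jointly in $s$ and $\varepsilon$, among all efficient scenario generators (Theorem 3). The hard instances have complete linear recourse, seven second-stage variables and only right-hand-side uncertainty.
- For every Lipschitz recourse function of fixed dimension, we bound the worst-case efficient problem-driven scenario count from above and below by the distributional one (Theorem 4).
- We prove a nearly quadratic lower bound in $1/\varepsilon$ for the portfolio model of [1], whose only combinatorial constraint is a cardinality bound (Theorem 5).

The first two lower bounds allow unequal weights, scenarios outside the support of $P_x$, any precision that fits in the generator, and optimistic tie-breaking.

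### Structure of the paper

Section 2 reviews earlier work. Section 3 defines efficient generators and relates them to instance compression. Section 4 states the main theorems, and Section 5 concludes. Proofs are in the Online Supplement (OS) after the references.

## 2 Related Works

### 2.1 Scenario Generation

Distributional methods minimize a probability metric [4]. Rujeerapaiboon et al. [5] establish worst-case errors and hardness results for the Wasserstein distance. Henrion and Römisch [6] use the uniform error of the expected recourse function, which is the metric in our Theorem 4. Problem-driven methods such as [7, 8] aim at the quality of the decision. Lower bounds for a metric do not constrain them, since a poor approximation of $P$ can still yield an optimal decision.

### 2.2 Learning-based Approaches

Bengio et al. [9] conjecture that a stochastic integer program has a single representative scenario, and they train models to predict it. Homem-de-Mello et al. [3] prove a one-scenario theorem for linear programs with fixed recourse and costs. Islip et al. [1] learn $K$ scenarios and bound the generalization error of their losses. Generative models are used in [10, 11]. We know of no earlier bound showing that every efficient generator needs the SAA sample size on programs for which one scenario suffices.

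### 2.3 Lower Bounds for Data Compression

The coreset lower bounds in [12, 13] either require approximation of every objective value or restrict the summary to input points. Liberty et al. [14] use error-correcting codes to show that sampling is optimal for sketches that answer all itemset queries. Arguments of these kinds ignore computation, so they cannot apply when a one-point summary exists.

Our computational tool comes from kernelization [15, 16], which was extended to approximate solutions in [17]. Lemma 1 adapts Drucker's theorem [18, 19] to lists of solutions, and its proof follows his method. Our contributions are the reductions that give tight scenario counts, the treatment of precision and ties, and the equivalence in Theorem 4.

**Table 1.** Comparison with the closest results.

| Work | Requirement | Generator | Conclusion |
|---|---|---|---|
| [2] | Good decision | Sampling | $O(s/\varepsilon^2)$ scenarios suffice |
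| [3] | Optimal decision | Unrestricted | One scenario suffices |
| [1] | Small loss | Given hypothesis class | Generalization for a given $K$ |
| [5, 6] | Small distance | Best approximation | Approximation bounds |
| This paper | Good decision | Any polynomial-size circuit | $s^{1-\delta}/\varepsilon^2$ scenarios are needed |

## 3 Proposed Framework

### 3.1 Preliminaries: Efficient Generators

Contexts are binary strings of a fixed length. The distribution $P_x$ is sampled by a Boolean circuit, the *simulator*, from $x$ and fair coins. The description length of a program includes its simulator.

A *generator of size $W$* is a Boolean circuit with at most $W$ gates, counting inputs and outputs, that maps each context to a scenario set with rational data. Finite-precision neural networks and polynomial-time algorithms are generators, with polynomial overhead in size. The cost of finding the circuit is not counted, so training may use unlimited data and solver calls.

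**Definition 1.** A program is *$(K,W,\varepsilon)$-solvable* if, for every distribution of $x$, some generator $f$ of size $W$ with at most $K$ scenarios satisfies

$$\mathbb E_x\Big[\min_{y\in\mathcal Y^*(f(x))}\mathrm{Gap}_x(y)\Big]\le\varepsilon .$$

It is *pessimistically* solvable if this holds with $\max$ in place of $\min$.

The minimum is the optimistic convention (Opt-PCSG) of [1]. Randomized generators gain nothing, since their coins can be fixed once the distribution of $x$ is given.

**Definition 2.** Consider programs $\Pi_n$ of description length $n^{O(1)}$, with tolerances $\varepsilon_n$. The family *requires more than $K_n$ scenarios* if, for every polynomial $W$, infinitely many $\Pi_n$ are not $(K_n,W(n),\varepsilon_n)$-solvable.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants.

### 3.2 Preliminaries: One Scenario and Sampling

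Let $\mathcal P_s$ be the class of programs with the following properties.

- The first stage has at most $s$ binary variables, which determine its remaining variables.
- The recourse is $Q(y,\omega)=\min\{q^\top z:\ \mathbf Cy+\mathbf Dz\ge\omega,\ z\ge0\}$, and it is finite for every right-hand side.
- $\Omega$ is a box containing $\mathbf C\mathcal Y$, and $0\le Q\le1$ on $\mathcal Y\times\Omega$.

**Proposition 1.** *Consider a program in $\mathcal P_s$ with a simulator of size $S$.*

*(a) If $y_0$ is optimal for $P_x$, then so is every element of $\mathcal Y^*(\delta_{\mathbf Cy_0})$.*

*(b) The program is pessimistically $(\lceil3s/\varepsilon^2\rceil,(Ss/\varepsilon)^{O(1)},\varepsilon)$-solvable.*

Part (a) is the one-scenario result of [3] in a form that permits integer variables. Part (b) is the SAA bound of [2].

### 3.3 Scenario Generation as Compression

Let $\emptyset\ne T\subseteq\{0,1\}^k$. A *verifier* for $T$ is a circuit $V$ such that $u\in T$ exactly when $V(u,w)=1$ for some $w\in\{0,1\}^k$. Let $\mathrm{co}(T)$ be the least size of a nondeterministic circuit accepting the complement of $T$. We use two standard sources of hard sets.

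- **(H1)** For every large $k$, some $T$ has $\mathrm{co}(T)\ge2^{k/2}$, by counting circuits. A lookup table is a verifier of size $2^{O(k)}$.
- **(H2)** The set $\mathrm{SAT}_k$ of satisfiable formulas encoded by $k$ bits has a verifier of size $k^{O(1)}$. If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, then $\mathrm{co}(\mathrm{SAT}_k)$ is not polynomially bounded.

The hypothesis in (H2) holds unless the polynomial hierarchy collapses [20].

**Definition 3.** A program *stores $t$ strings with margin $\Delta$* if its contexts are all tuples $x\in(\{0,1\}^k)^t$ and there is a labelling $u:\mathcal Y\to T$ with the following property. Whenever $x$ has an entry in $T$ and $\mathrm{Gap}_x(y)<\Delta$, the label $u(y)$ is an entry of $x$.

A good decision thus identifies an entry of the context that lies in $T$. The first lemma says that, for hard $T$, a cheaply computed message leading to such a decision needs $\Omega(t)$ bits.

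**Lemma 1.** *Suppose a program stores $t$ strings with margin $10\varepsilon$. Let $\Theta$ be a set of at most $2^{t/100}$ messages, each associated with a list of at most $L$ decisions. Suppose that, for every distribution of $x$, some circuit of size $W$ maps contexts into $\Theta$ so that the smallest gap in the associated list has expectation at most $\varepsilon$. Then $\mathrm{co}(T)\le(WLtk)^{O(1)}$.*

A small scenario set need not be a short message, because information can be hidden in low-order digits. A generator can also create exponentially many ties and rely on optimistic tie-breaking. One small perturbation of the first-stage cost removes both possibilities. It is related to the isolation technique of Valiant and Vazirani [21].

**Lemma 2.** *Let $\mathcal Y\subseteq\{0,1\}^s$, and consider at most $2^B$ functions $G_\theta:\mathcal Y\to\mathbb R$. There is a map $\pi:\{0,1\}^s\to\{0,\dots,s\}$, computed by a circuit of size polynomial in $s$ and $B$, such that for every $\theta$,*

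$$\#\{y:\ G_\theta(y)-\pi(y)\le\min(G_\theta-\pi)+1\}\le130(B+7).$$

**Proposition 2.** *Suppose a program stores $t$ strings with margin $11\varepsilon$, where $\varepsilon\le1/2$, and its first stage is determined by $s$ binary variables. Let $\Omega$ be $[-1,1]^p$ or $[-4,4]^p$. Let $Q$ take values in $[0,1]$ and be $1$-Lipschitz in $\omega$ for the sup norm.*

*Then one can add $(st)^{O(1)}$ linear constraints and continuous first-stage variables with linear costs, all determined by the binary variables, so that the following holds. If the resulting program is $(K,W,\varepsilon)$-solvable with*

$$K\le\frac{c\,t}{p\log(st/\varepsilon)},$$

*then $\mathrm{co}(T)\le(Wstk/\varepsilon)^{O(1)}$.*

It remains to store many strings per coordinate of $\omega$.

## 4 Performance Limits

### 4.1 Optimality of Sampling

**Theorem 3.**

*(a) Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Fix $a\ge0$ and $\delta\in(0,1)$, and let $\varepsilon_s=cs^{-a}$. Some family $\Pi_s\in\mathcal P_s$ requires more than $s^{1-\delta}/\varepsilon_s^2$ scenarios.*

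*(b) Let $0<\varepsilon\le c$, $W\ge s/\varepsilon$ and $s\ge C\log W$. Unconditionally, some program in $\mathcal P_s$, with description length $W^{O(1)}$ and simulator size $(s/\varepsilon)^{O(1)}$, is not $(K,W,\varepsilon)$-solvable for any*

$$K\le\frac{c\,s}{\varepsilon^2\log^2W}.$$

By Proposition 1, each of these programs has a perfect single scenario in every context, and sampling solves it with $O(s/\varepsilon^2)$ scenarios. Once $W$ is large enough to run the sampler, part (b) is tight up to the factor $\log^2W$.

Part (a) needs some complexity hypothesis. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, a polynomial-size generator can solve the SAA problem itself and output the single scenario $\mathbf Cy_0$ for its solution $y_0$. The same strategy works unconditionally for purely linear first stages, so integrality is essential.

### 4.2 Problem-driven versus Distributional Generation

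For structured recourse functions, distributional methods need far fewer scenarios than sampling. We now ask whether problem-driven methods can then save more.

Fix $d$ and a function $Q_0:[-1,1]^d\times[-1,1]^d\to[0,1]$ that is $1$-Lipschitz in each argument for the sup norm. Convexity is not assumed. Write $\varphi_P(v)=\mathbb E_P[Q_0(v,\omega)]$. Let $K_{\rm dist}(\varepsilon)$ be the least $K$ such that every $P$ on $[-1,1]^d$ admits a $K$-scenario set $\nu$ with $\|\varphi_P-\varphi_\nu\|_\infty\le\varepsilon$. This quantity does not involve the first stage.

A *$k$-site program* has $\Omega=([-1,1]^d)^k$ and

$$Q(y,\omega)=\frac1k\sum_{\ell=1}^kQ_0(\mathbf C_\ell y,\omega_\ell),\qquad \mathbf C_\ell\mathcal Y\subseteq[-1,1]^d .$$

In the next theorem, constants may depend on $d$, and the fixed function $Q_0$ is not counted in the description length.

**Theorem 4.** *Let $0<\varepsilon\le c$ and $\lambda=\log(1/\varepsilon)$.*

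*(a) Every $k$-site program with simulator size $S$ is pessimistically $(K,(Sk/\varepsilon)^{O(1)},\varepsilon)$-solvable with*

$$K\le Ck\lambda\,K_{\rm dist}\big(\varepsilon/(C\lambda^2)\big).$$

*The generator uses neither $\mathcal Y$ nor $h$.*

*(b) For every $W\ge1/\varepsilon$, some program with $O(\log W)$ sites and description length $W^{O(1)}$ is not $(K,W,\varepsilon)$-solvable for any*

$$K\le\frac{K_{\rm dist}(C\varepsilon\log^3W)}{C\log^4W}.$$

*(c) Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and suppose $K_{\rm dist}(\varepsilon)=\varepsilon^{-\alpha+o(1)}$. For every $\delta\in(0,1)$, some family with at most $n^\delta$ sites and tolerances $1/n$ requires more than $n^{\alpha-\delta}$ scenarios.*

Whatever the recourse function, there is thus a first stage for which problem-driven generation cannot improve the distributional exponent. For the newsvendor cost $Q_0(v,\omega)=|v-\omega|/2$, this exponent is $1/2$ (Section OS-4).

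### 4.3 Portfolio Optimization

The preceding constructions use specially designed first-stage constraints. The same obstruction occurs in the portfolio model of [1], which we take with the risk parameters used there:

$$\min\Big\{-\mathbb E_P[\omega]^\top y+10\,\mathrm{CVaR}_{0.9}(-\omega^\top y):\ y\ge0,\ \mathbf 1^\top y=1,\ \|y\|_0\le g\Big\}.\tag{CVaR}$$

Returns lie in $\Omega=[-1,1]^N$, and gaps are measured with this objective.

**Theorem 5.**

*(a) For every $P$, there is a set of at most $g$ equally weighted scenarios whose optimal portfolio is unique and is optimal for $P$.*

*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ and fix $\delta\in(0,1)$. Suppose generators write each return and weight with at most $n^{\delta/2}$ bits, and ties are broken by a rule that depends only on the scenario set. Then some family of instances with $N\le n^2$, $g\le n^\delta$ and tolerances $1/n$ requires more than $n^{2-\delta}$ scenarios.*

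## 5 Conclusion

For stochastic integer programs, the smallest scenario set that yields a good decision can be far smaller than the smallest one that can be generated efficiently. In the worst case, efficient generation is governed by the classical approximation rates: the Monte Carlo rate for general recourse, and the distributional rate for a given recourse function.

These are worst-case statements over programs and context distributions, so they are consistent with the empirical gains in [1, 9]. They show that a theory of those gains must use structure in the first stage or in the distributions. Our generators do not call an integer programming solver at decision time. Extending the bounds to methods that make several adaptive solver calls remains open.

---

# Online Supplement (OS)

## OS-1 Proof of Proposition 1

(a) Write $Q(y,\omega)=\tilde Q(\omega-\mathbf Cy)$. Feasible recourse vectors can be added, so $\tilde Q$ is subadditive. Finiteness gives $\tilde Q(0)=0$. If $y\in\mathcal Y^*(\delta_{\mathbf Cy_0})$, then $h(y)+\tilde Q(\mathbf Cy_0-\mathbf Cy)\le h(y_0)$. Hence, for every $\omega$,

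$$h(y)+\tilde Q(\omega-\mathbf Cy)\le h(y)+\tilde Q(\mathbf Cy_0-\mathbf Cy)+\tilde Q(\omega-\mathbf Cy_0)\le h(y_0)+\tilde Q(\omega-\mathbf Cy_0).$$

Taking expectations proves the claim.

(b) Let $\nu$ be the empirical measure of $K$ simulator draws. Since $|\mathcal Y|\le2^s$, Hoeffding's maximal inequality gives

$$\mathbb E\max_y|F_\nu(y)-F_{P_x}(y)|\le\sqrt{(s+1)\ln2/(2K)}.$$

Every minimizer of $F_\nu$ has gap at most twice this maximum, so $K\ge3s/\varepsilon^2$ suffices. Finally, fix the coins. ∎

## OS-2 Compression Bounds

We use two published results.

**Fact 1** ([22]; see [19, Theorem 5]). There are polynomial-size nondeterministic circuits that take two sampling circuits as input, accept if their output laws have total variation distance at most $1/3$, and reject if the distance is at least $2/3$.

**Fact 2** ([23]). Let $\ell\ge4$ be even, and let $X$ be a sum of $\ell$-wise independent $[0,1]$-valued variables with $\mathbb EX=\mu$. For $A>0$,

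$$\Pr(|X-\mu|\ge A)\le8\big((\ell\mu+\ell^2)/A^2\big)^{\ell/2}.$$

We also embed circuits in the first stage in the usual way. For binary $a,b$, the inequalities

$$0\le v\le1,\qquad v\ge1-a,\qquad v\ge1-b,\qquad v\le2-a-b$$

force $v=\mathrm{NAND}(a,b)$. Any circuit applied to the binary variables can therefore be represented by continuous variables that they determine.

### Proof of Lemma 1

*Step 1: one randomized map for all contexts.* There are finitely many contexts and finitely many circuits of size $W$. By the minimax theorem, some distribution on circuits makes the expected smallest gap at most $\varepsilon$ for every $x$. By Markov's inequality, the list then contains a decision of gap less than $10\varepsilon$ with probability at least $0.9$.

Sample $R=O(tk)$ circuits from this distribution, with $R$ a power of two. By Hoeffding's inequality and a union bound over the $2^{tk}$ contexts, they can be fixed as $A_1,\dots,A_R$ so that at least $0.8R$ succeed on each context. Put $M(x)=(e,A_e(x))$, with $e$ uniform in $[R]$. Let $U(M)$ be the set of labels of the decisions in the associated list. Then $|U(M)|\le L$, and

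$$\Pr\big(u\in U(M(x))\big)\ge0.8\quad\text{if $u$ is the only entry of $x$ in $T$.}\tag{1}$$

*Step 2: certifying strings outside $T$.* A *frame* consists of an index $i$, a string $u_{i,0}\notin T$, and strings $u_{j,0},u_{j,1}\notin T$ for each $j\ne i$. Given a frame and $u\in\{0,1\}^k$, let $\mu_u$ be the law of $M(x)$ when $x_i=u$ and $x_j=u_{j,\beta_j}$ for independent fair bits $\beta_j$. The frame *certifies* $u$ if $\mathrm{TV}(\mu_u,\mu_{u_{i,0}})\le1/3$.

We claim that every nonempty set $S$ disjoint from $T$ has a frame certifying at least half of it. Draw all $2t$ strings $u_{j,b}$ independently and uniformly from $S$, and condition on them. Let $x_j=u_{j,\beta_j}$ for all $j$. Let $\Delta_i$ be the total variation distance between the laws of $M$ given $\beta_i=0$ and given $\beta_i=1$. Pinsker's inequality and the independence of $e,\beta_1,\dots,\beta_t$ give, in nats,

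$$\frac12\sum_i\Delta_i^2\le\sum_iI(\beta_i;M)\le I(\beta;M)\le\ln|\Theta|\le\frac{t\ln2}{100}.$$

For uniform $i$, it follows that $\Pr(\Delta_i>1/3)\le18\ln2/100<1/2$. By averaging, we can fix $i$ and all strings except $u_{i,1}$ while preserving this bound. This proves the claim. Applying it repeatedly to the strings not yet certified gives at most $k+1$ frames that together certify every string outside $T$.

*Step 3: rejecting strings in $T$.* Call $u\in T$ *exceptional* for a frame if $u\in U(M)$ with probability greater than $0.1$ under $\mu_{u_{i,0}}$. Each frame has at most $10L$ exceptional strings. For every other $u\in T$, (1) gives $\mathrm{TV}(\mu_u,\mu_{u_{i,0}})\ge0.7$.

Build a nondeterministic circuit containing the frames and their exceptional strings. It rejects exceptional inputs. On any other input $u$, it guesses a frame and applies Fact 1 to samplers for $\mu_u$ and $\mu_{u_{i,0}}$. It accepts exactly the complement of $T$ and has size $(WLtk)^{O(1)}$. ∎

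### Proof of Lemma 2

Choose an even $\ell\in[B+5,B+7]$. We may assume $|\mathcal Y|>16\ell$. Draw a uniformly random polynomial of degree less than $\ell$ over $\mathrm{GF}(2^s)$, and let $\pi(y)$ be the number of leading zero bits in its value at $y$. The variables $\pi(y)$ are $\ell$-wise independent, and $\Pr(\pi(y)\ge a)=2^{-a}$ for $a=0,\dots,s$.

Fix $\theta$. Put $X(\tau)=\#\{y:G_\theta(y)-\pi(y)\le\tau\}$ and $\mu(\tau)=\mathbb EX(\tau)$. For every real $a$,

$$\Pr(\pi(y)\ge a-1)\le2\Pr(\pi(y)\ge a)+2^{-s}.$$

Summing over $y$ gives $\mu(\tau+1)\le2\mu(\tau)+1$. Let $\tau$ be the least integer with $\mu(\tau)\ge16\ell$. Then $\mu(\tau+1)\le64\ell+3\le65\ell$.

Apply Fact 2 at $\tau$ and at $\tau+1$, with $A$ equal to the mean. With probability at least $1-16\cdot2^{-\ell}$, we have $X(\tau)\ge1$ and $X(\tau+1)\le130\ell$. On this event the minimum is at most $\tau$, so at most $130\ell$ points lie within $1$ of it. The total failure probability over $\theta$ is at most $1/2$, so a suitable polynomial exists. ∎

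### Proof of Proposition 2

Let $K_0=\lfloor ct/(p\log(st/\varepsilon))\rfloor$, which we may assume is positive. Let $\eta$ be a power of two in $[\varepsilon/(2s),\varepsilon/s]$.

Given $\nu$ with at most $K_0$ scenarios, round each coordinate down to a multiple of $\eta/4$ and each weight down to a multiple of $\eta/(4K_0)$. Denote the result by $\theta=(w_i',\zeta_i')_i$, and put

$$G_\theta(y)=h(y)+\sum_iw_i'Q(y,\zeta_i').$$

Then $\|G_\theta-F_\nu\|_\infty\le\eta/2$. For small $c$, the number of possible $\theta$ is at most

$$(32/\eta+1)^{K_0p}\,(4K_0/\eta+1)^{K_0}\le2^{t/100}.$$

Apply Lemma 2 to the functions $G_\theta/\eta$. Embed the circuit for $\pi$ in the first stage, and replace $h$ by $h-\eta\pi$. Gaps change by at most $\varepsilon$, so the new program stores $t$ strings with margin $10\varepsilon$.

Associate with $\theta$ the list of decisions within $\eta$ of the minimum of $G_\theta-\eta\pi$. It has $O(t)$ elements. It also contains every minimizer of $F_\nu-\eta\pi$, for every $\nu$ that rounds to $\theta$. Generators followed by rounding therefore satisfy the hypothesis of Lemma 1. ∎

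## OS-3 Proof of Theorem 3

We use the majority encoding familiar from random access codes [24]. For odd $m$, uniform $\sigma\in\{\pm1\}^m$ and any $\chi\in\{\pm1\}^m$,

$$\mathbb E\Big[\sigma_j\operatorname{sign}\Big(\sum_i\chi_i\sigma_i\Big)\Big]=\gamma\chi_j,\qquad\gamma=2^{1-m}\binom{m-1}{(m-1)/2}\ge\frac1{2\sqrt m}.\tag{2}$$

Indeed, $\gamma$ is the probability that the other $m-1$ terms cancel.

**Parameters.** Fix $T$ with verifier $V$, and suppose $s\ge C(k+\log(1/\varepsilon))$. Let $m$ be the largest odd integer not exceeding $(2200\varepsilon)^{-2}$. Put $r=\lfloor s/(2k)\rfloor$, let $n$ be a power of two in $[4rk,8rk)$, and put $M=m+n$.

By the Gilbert–Varshamov bound, there is a binary linear code of dimension $rk$, length $n$ and distance at least $n/5$. Write its encoder as $E:(\{0,1\}^k)^r\to\{\pm1\}^n$. Arrange the $t=Mmr$ strings of a context into blocks $x_{i,j}$ of $r$ strings each, for $i\in[M]$ and $j\in[m]$.

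**First stage.** The binary variables encode an address $(i,j)$, a block $U=(u_1,\dots,u_r)$, an index $e\in[r]$ and a witness $w$, subject to $V(u_e,w)=1$. There are at most $s/2+k+O(\log(s/\varepsilon))\le s$ of them. The label of the decision is $u_e$, and $h=0$. Embedded circuits compute the unit vectors $\alpha\in\{0,1\}^M$ of $i$ and $\beta\in\{0,1\}^m$ of $j$, and the codeword $v=E(U)$.

**Second stage.** There are seven nonnegative variables: $z_0$, and $z_{1,a},z_{2,a},z_{3,a}$ for $a=\pm1$. Minimize $z_0/20$ subject to

$$\begin{aligned}
z_{1,a}-\alpha_{i'}&\ge\omega_{1,a,i'}&&(a=\pm1,\ i'\in[M]),\\
z_{2,a}-\beta_{j'}&\ge\omega_{2,a,j'}&&(a=\pm1,\ j'\in[m]),\\
z_{3,a}-av_{b'}/2&\ge\omega_{3,a,b'}&&(a=\pm1,\ b'\in[n]),\\
z_0-z_{1,a_1}-z_{2,a_2}-z_{3,a_3}&\ge\omega_{0,a_1,a_2,a_3}&&(a_1a_2a_3=-1).
\end{aligned}$$

Thus $p=4M+4$. The value is finite for every right-hand side. On $\Omega=[-4,4]^p$ it is $1$-Lipschitz in $\omega$ and lies in $[0,18.5/20]$. The entries of $\mathbf Cy$ lie in $[-1,1]$, so the program belongs to $\mathcal P_s$.

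**Simulator.** Draw $b\in[n]$ and $\sigma\in\{\pm1\}^m$ uniformly and independently. Put $\xi_{i'}=\operatorname{sign}\sum_{j'}E(x_{i',j'})_b\,\sigma_{j'}$, and set

$$\omega_{1,a,i'}=\frac{a\xi_{i'}}2,\qquad\omega_{2,a,j'}=\frac{a\sigma_{j'}}2,\qquad\omega_{3,a,b'}=\mathbf 1\{b'=b\},\qquad\omega_{0,\cdot}=-\frac72 .$$

This circuit has size $(s/\varepsilon)^{O(1)}$.

**Margin.** For such $\omega$, the least feasible values are

$$z_{1,a}=1+a\xi_i/2,\qquad z_{2,a}=1+a\sigma_j/2,\qquad z_{3,a}=1+av_b/2.$$

The optimal $z_0$ is therefore

$$\max_{a_1a_2a_3=-1}\frac{(a_1\xi_i+a_2\sigma_j+a_3v_b-1)_+}{2}=\mathbf 1\{\xi_i\sigma_jv_b=-1\}.$$

By (2), with $\mathrm{dist}$ denoting Hamming distance,

$$F_{P_x}(y)=\frac1{20}\left(\frac{1-\gamma}2+\gamma\,\frac{\mathrm{dist}\big(E(U),E(x_{i,j})\big)}n\right).$$

If $x$ has an entry in $T$, some feasible decision has $U=x_{i,j}$. Every decision with $U\ne x_{i,j}$ then has gap at least $\gamma/100\ge11\varepsilon$. Every decision with $U=x_{i,j}$ has a label that is an entry of $x$. Hence the program stores $t$ strings with margin $11\varepsilon$.

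**Conclusion.** We have $t/p\ge mr/8$. Proposition 2 gives a program in $\mathcal P_s$, of description length polynomial in $s/\varepsilon$ and the size of $V$, for which

$$(K,W,\varepsilon)\text{-solvability with }K\le\frac{c\,s}{k\,\varepsilon^2\log(s/\varepsilon)}\quad\Longrightarrow\quad\mathrm{co}(T)\le(Ws/\varepsilon)^{C_0}.$$

The constant $C_0$ is absolute. In particular, the bound on $\mathrm{co}(T)$ does not depend on the size of $V$.

For (a), take $T=\mathrm{SAT}_k$ with $k=\lfloor s^{\delta/2}\rfloor$. Every large $k$ occurs. Solvability for all large $s$, with polynomial $W$ and $s^{1-\delta}/\varepsilon_s^2$ scenarios, would contradict (H2).

For (b), take $T$ from (H1) with $k=\lceil(4C_0+1)\log_2W\rceil$. Then $\mathrm{co}(T)>W^{2C_0}\ge(Ws/\varepsilon)^{C_0}$. ∎

## OS-4 Proof of Theorem 4

Let $H(\rho)$ be the base-two logarithm of the $\rho$-covering number of $\{\varphi_P\}$ in the sup norm, with arbitrary centres. Let $\Gamma$ be a dyadic $\rho$-net of $[-1,1]^d$ with $N\le(C/\rho)^d$ points.

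A function class *$\rho$-shatters* $v_1,\dots,v_D$ if there are levels $r_a$ such that, for every $\sigma\in\{\pm1\}^D$, some function $\varphi$ in the class satisfies $\sigma_a(\varphi(v_a)-r_a)\ge\rho$ for all $a$.

**Fact 3** ([25]; [26, Theorem 12.8]). Let $\rho\le1/2$. Suppose a class of $[0,1]$-valued functions on $N$ points $\rho$-shatters at most $D$ points. Then it has a sup-norm $4\rho$-cover whose cardinality has logarithm at most $C(D+1)\log^2(N/\rho)$.

The next lemma links scenario counts, metric entropy and the number of expected recourse values that can be varied independently. Part (ii) combines Beck's pigeonhole argument [27], a linear program with a random objective as in [28], and iterative reweighting as in [29].

**Lemma 3.** *Let $\rho$ be sufficiently small and put $\Lambda=\log(1/\rho)$.*

*(i) $H(2\rho)\le C\Lambda K_{\rm dist}(\rho)$.*

*(ii) Given a rational distribution $P$ on $\Gamma$, a randomized circuit of polynomial size finds $\nu$ with at most $C(H(\rho)+\Lambda)$ atoms and $\mathbb E\|\varphi_P-\varphi_\nu\|_\infty\le C\Lambda^2\rho$. Consequently, $K_{\rm dist}(C\Lambda^2\rho)\le C(H(\rho)+\Lambda)$.*

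*(iii) There are $v_1,\dots,v_D\in\Gamma$ and $r\in\mathbb R^D$, with*

$$K_{\rm dist}(C\Lambda^2\rho)\le C(D+1)\Lambda^2,$$

*such that every vector in $r+[-\rho,\rho]^D$ equals $(\varphi_P(v_a))_a$ for some $P$ on $\Gamma$.*

*Proof.* (i) Put $K=K_{\rm dist}(\rho)$, so that $K\le N$. Approximate $P$ by $K$ scenarios. Round locations to accuracy $\rho/2$ and weights to accuracy $\rho/(2K)$. This gives a $2\rho$-cover with $2^{O(K\Lambda)}$ elements.

(ii) Store a table $A$ of $O(\Lambda)$-bit numbers in $[0,1]$ that is within $\rho$ of $Q_0$ on $\Gamma\times\Gamma$. Let $\tau$ be a power of two in $[\rho/(2N),\rho/N]$. Round the weights of $P$ down to multiples of $\tau$, which removes mass at most $\rho$.

Suppose the current weights $w_i$ have total at most $2$ and are positive on $n>C(H(\rho)+\Lambda)$ points $\omega_i$. Draw $\sigma\in\{\pm1\}^n$ uniformly, and maximize $\sigma^\top\chi$ over $\chi\in[-1,1]^n$ subject to

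$$\Big|\sum_i\chi_iw_i\Big|\le\rho,\qquad\Big|\sum_i\chi_iw_iA(v,\omega_i)\Big|\le7\rho\quad(v\in\Gamma).\tag{3}$$

We claim that the optimal value is at least $n/4$ with probability at least $1-\rho^2$. Put $m_\sigma=\sum_{\sigma_i=1}w_i$, and write $\sum_{\sigma_i=1}w_iQ_0(\cdot,\omega_i)=m_\sigma\varphi_{P_\sigma}$ for a probability measure $P_\sigma$. Classify $\sigma$ by $\lfloor m_\sigma/\rho\rfloor$ and by a covering ball containing $\varphi_{P_\sigma}$. There are at most $(2/\rho+1)2^{H(\rho)}$ classes.

If $\sigma$ and $\sigma'$ share a class, then $|m_\sigma-m_{\sigma'}|\le\rho$ and $\|m_\sigma\varphi_{P_\sigma}-m_{\sigma'}\varphi_{P_{\sigma'}}\|_\infty\le5\rho$. Hence $\chi=(\sigma-\sigma')/2$ satisfies (3), with objective value $\mathrm{dist}(\sigma,\sigma')$. An optimal value below $n/4$ therefore confines the class of $\sigma$ to a Hamming ball of radius $n/4$, which has at most $2^ne^{-n/8}$ points. Classes this small have total probability at most $(2/\rho+1)2^{H(\rho)}e^{-n/8}\le\rho^2$. This proves the claim.

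If the optimal value is below $n/4$, stop and output any single scenario. Otherwise $\|\chi\|_2^2\ge n/16$, so

$$\sum_i\big[\ln(1+\chi_i/2)+\ln(1-\chi_i/2)\big]\le-n/64 .$$

After replacing $\chi$ by $-\chi$ if necessary, $\sum_i\ln(1+\chi_i/2)\le-n/128$. Multiply each $w_i$ by $1+\chi_i/2$, round down to a multiple of $\tau$, and repeat.

To count the steps, let $\Psi=\sum_{w_i>0}\ln(2w_i/\tau)$. At the start of a step, $n\ln2\le\Psi\le n\ln(4/\tau)$. The multiplication lowers $\Psi$ by at least $n/128$ and leaves every term nonnegative, so rounding cannot increase $\Psi$. Each step thus multiplies $\Psi$ by at most $1-1/(128\ln(4/\tau))$, and there are $O(\Lambda^2)$ steps.

Each step changes the total mass by at most $2\rho$, and each sum $\sum_iw_iA(v,\omega_i)$ by at most $5\rho$. For small $\rho$, the mass stays in $[1/2,2]$. After normalization, the uniform error is $O(\Lambda^2\rho)$ by the accuracy of $A$ and Lipschitz continuity. Early stopping has probability $O(\Lambda^2\rho^2)$. Finally, an arbitrary $P$ can be replaced by a rational distribution on $\Gamma$ at cost $2\rho$.

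(iii) Take a largest set $v_1,\dots,v_D$ that is $\rho$-shattered by $\{\varphi_P|_\Gamma:P\text{ on }\Gamma\}$, with levels $r$. Fact 3 and Lipschitz continuity give $H(6\rho)\le C(D+1)\Lambda^2$. Part (ii) at scale $6\rho$ then gives the stated inequality.

The set of vectors $(\varphi_P(v_a)-r_a)_a$ is compact and convex. By shattering, its support function in any direction $\mu$ is at least $\rho\|\mu\|_1$. It therefore contains $[-\rho,\rho]^D$. ∎

**Proof of Theorem 4(a).** Draw $O(\lambda/\varepsilon^2)$ samples from the simulator. By Hoeffding's inequality on a net, the empirical marginal at each site has expected uniform error at most $\varepsilon/4$. Move each marginal to $\Gamma$ and apply Lemma 3(ii) with $\rho=\varepsilon/(C\lambda^2)$. For large $C$, this adds expected error at most $\varepsilon/4$.

Couple the $k$ resulting marginals by applying their inverse distribution functions, under any ordering of $\Gamma$, to one uniform variable. The number of atoms is at most the sum of the support sizes. By Lemma 3(i), this is at most $Ck\lambda K_{\rm dist}(\rho/2)$.

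The objective depends only on the marginals. Every minimizer has gap at most twice the average uniform error over the sites, and this average has expectation at most $\varepsilon/2$. Fix the coins so that its expectation over $x$ remains at most $\varepsilon/2$. ∎

**Proof of Theorem 4(b) and (c).** Fix $T\subseteq\{0,1\}^k$ with verifier $V$. We construct a $k$-site program for which

$$(K,W,\varepsilon)\text{-solvability with }K\le\frac{K_{\rm dist}(Ck\lambda^2\varepsilon)}{Ck\lambda^3}\quad\Longrightarrow\quad\mathrm{co}(T)\le(W/\varepsilon)^{O(1)}.\tag{4}$$

Put $\rho=8k\varepsilon$. Since $K_{\rm dist}(1)=1$, statement (4) is vacuous unless $\rho$ is small. Apply Lemma 3(iii). Statement (4) is also vacuous if $D<2$. Put $t=\lfloor D/2\rfloor$, and index $2t$ of the points and levels as $v_{a,b}$ and $r_{a,b}$, for $a\in[t]$ and $b\in\{0,1\}$.

For a context $x=(x_1,\dots,x_t)$, give site $\ell$ a marginal $P_\ell$ that satisfies, to within $\varepsilon$,

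$$\varphi_{P_\ell}(v_{a,b})=\begin{cases}r_{a,b}-\rho,&b=x_{a,\ell},\\ r_{a,b}+\rho,&b\ne x_{a,\ell}.\end{cases}$$

An exact solution exists by Lemma 3(iii). The simulator finds an approximate one by linear programming, using stored $O(\lambda)$-bit approximations of $Q_0$ and $r$. It rounds the probabilities to dyadic numbers and samples the sites independently. Its size is $(k/\varepsilon)^{O(1)}$.

The first stage selects $a\in[t]$, $u\in\{0,1\}^k$ and a witness $w$ with $V(u,w)=1$. The label is $u$. Embedded circuits set $\mathbf C_\ell y=v_{a,u_\ell}$, and set $h(y)=-\frac1k\sum_\ell r_{a,u_\ell}$ to within $\varepsilon$. Then

$$\Big|F_{P_x}(y)+\rho-\frac{2\rho}k\,\mathrm{dist}(u,x_a)\Big|\le2\varepsilon .$$

If $x$ has an entry in $T$, every decision with $u\ne x_a$ has gap at least $2\rho/k-4\varepsilon=12\varepsilon$. The program therefore stores $t$ strings with margin $11\varepsilon$. Here $p=kd$, $s=2k+\lceil\log_2t\rceil$ and $\log(st/\varepsilon)=O(\lambda)$. Proposition 2 and Lemma 3(iii) give (4).

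For (b), use (H1) with $k=\lceil C\log W\rceil$ and note that $\lambda\le\log W$.

For (c), use (H2) with $\varepsilon=1/n$ and $k=\lfloor n^{\delta/4}\rfloor$. Sampling shows that $\alpha\le2$. The threshold in (4) is then $n^{\alpha(1-\delta/4)-\delta/4-o(1)}$, which exceeds $n^{\alpha-\delta}$ for large $n$. ∎

**The newsvendor exponent.** Split $P$ into $O(K)$ pieces of mass at most $1/K$, supported on intervals of length at most $1/K$ with disjoint interiors. Atoms may be split. Replace each piece by its barycentre. For a given $v$, only a piece whose interval contains $v$ in its interior contributes error, and that error is $O(K^{-2})$.

Conversely, for any $K$ scenarios, $\varphi_\nu$ is affine on some interval of length at least $2/(K+1)$. For uniform $P$, the function $\varphi_P$ has constant positive curvature, so the error on that interval is $\Omega(K^{-2})$. Hence $K_{\rm dist}(\varepsilon)=\Theta(\varepsilon^{-1/2})$.

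## OS-5 Proof of Theorem 5

(a) Let $y^*$ be optimal, with support $S$. For each $i\in S$, form a scenario in which asset $j\in S$ returns $y_i^*-\mathbf 1\{i=j\}$ and every other asset returns $-1$. A portfolio $y$ with mass $o$ outside $S$ has loss $y_i-(1-o)y_i^*+o$ in scenario $i$, and its mean loss is $o$.

CVaR is at least the mean, with equality only for a constant loss. The objective is therefore nonnegative. It vanishes exactly when $o=0$ and all losses are zero, that is, when $y=y^*$.

(b) Identify bits with $\pm1$. Let $T=\mathrm{SAT}_k$, with a verifier of fan-in two, and let $m$ be odd. A context consists of $t=m^2$ strings $x_{i,j}$, for $i,j\in[m]$.

**Assets.** The assets form $g=k^{O(1)}$ disjoint groups, and $g$ is also the cardinality bound. Assets assign signs to *symbols*, which are the wires of the verifier and the binary digits of an address in $[m]$.

- Group $0$ has one asset for each $j\in[m]$. These assets assign no symbols.
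- Group $\ell\in[k]$ has one asset for each $(i,b)\in[m]\times\{\pm1\}$. This asset assigns the digits of $i$ to the address, and $b$ to the $\ell$th input wire.
- Each gate has a group with one asset for each row of its truth table. The asset assigns that row to the wires of the gate. For the output gate, only accepting rows are included.

Thus $N\le k^{O(1)}m$.

**Linear forms.** We introduce a *test* for each pair of groups, namely the difference of their total portfolio weights. For each symbol shared by two groups, we also introduce the difference of their weights signed by the assigned values of that symbol. There are $J=O(g^2\log m)$ tests. Let $R(y)$ be the sum of their absolute values.

For uniform $\sigma\in\{\pm1\}^m$, put $\xi_{i,\ell}=\operatorname{sign}\sum_jx_{i,j,\ell}\,\sigma_j$, and define the random forms

$$D_\ell(y)=\sum_{i,b}b\,\xi_{i,\ell}\,y_{\ell,i,b}-\sum_j\sigma_jy_{0,j}\qquad(\ell\in[k]).$$

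All these forms have coefficients in $\{0,\pm1\}$.

**Returns.** Let $Z$ be a power of two in $[5(2kJ+k),10(2kJ+k))$. Choose each test with probability $2k/Z$, each $D_\ell$ with probability $1/Z$, and the zero form otherwise. Let $\omega$ be the coefficient vector of the chosen form, multiplied by an independent fair sign.

Every portfolio's loss is symmetric and is nonzero with probability at most $0.2$. Its mean is therefore zero, and its $\mathrm{CVaR}_{0.9}$ equals $5\,\mathbb E|\omega^\top y|$. The objective is $50\Phi(y)/Z$, where

$$\Phi(y)=2kR(y)+\sum_{\ell=1}^k\mathbb E|D_\ell(y)|.$$

**Margin.** Call a selection of one asset per group *consistent* if its assets agree on all shared symbols. A consistent selection determines an address $(i,j)$ and a string $u\in T$. Conversely, every such pair arises from a consistent selection. By (2), its equally weighted portfolio $\bar y$ has

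$$\Phi(\bar y)=\frac{k(1-\gamma)+2\gamma\,\mathrm{dist}(u,x_{i,j})}{g}.\tag{5}$$

If $x$ has an entry in $T$, it follows that $\min\Phi\le k(1-\gamma)/g$. Now consider any feasible $y$.

*Case 1: $R(y)\ge1/(2g)$.* Then $\Phi(y)\ge k/g$, which exceeds $k(1-\gamma)/g$ by at least $\gamma/g$. Give $y$ an arbitrary label in $T$.

*Case 2: $R(y)<1/(2g)$.* Each group's weight is within $R(y)$ of $1/g$, so it exceeds $1/(2g)$. The cardinality bound then forces exactly one asset per group. Disagreement on a symbol would make a test exceed $1/g$ in absolute value, so the selection is consistent. Label $y$ by its string $u$. Since $|D_\ell(y)-D_\ell(\bar y)|\le2R(y)$, we have $\Phi(y)\ge\Phi(\bar y)$. If $u\ne x_{i,j}$, then (5) shows that $\Phi(y)$ exceeds $k(1-\gamma)/g$ by at least $2\gamma/g$.

The program therefore stores $m^2$ strings with margin

$$\frac{50\gamma}{gZ}\ge\frac1{(k\log m)^{O(1)}\sqrt m}.$$

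**Conclusion.** Take $m$ odd and of order $n^{2-\delta/4}$, and take $k=\lfloor n^{\delta'}\rfloor$ with $\delta'>0$ sufficiently small. For large $n$, the margin is at least $10/n$, and we have $N\le n^2$ and $g\le n^\delta$. A set of at most $n^{2-\delta}$ scenarios is written with

$$O\big(n^{2-\delta}(N+1)\,n^{\delta/2}\big)\le m^2/100$$

bits. Apply Lemma 1 with the scenario set as the message and the portfolio returned by the solver as its one-element list. Solvability by polynomial-size generators for all large $n$ would give $\mathrm{co}(\mathrm{SAT}_k)\le k^{O(1)}$ for all large $k$, contradicting (H2). ∎
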